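# Common eigenvectors in a continuous spectrum: a 1/N barrier for two noisy matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well one can measure an eigenvector shared by $K$ commuting $N\times N$ matrices, when each is observed with GOE noise of fixed strength $\epsilon$, or through $T\sim N/\epsilon^2$ Gaussian samples. The eigenvalues are known and the eigenbasis is uniformly random. For $K=2$, and joint eigenvalues with a positive continuous density on a compact convex set, every estimator has mean squared overlap $O(1/N)$ with each eigenvector, however small $\epsilon$ is. In the interior of the spectrum, for small $\epsilon$ and then large $N$, the best overlap is $e^{\Theta(1/\epsilon^2)}/N$. We locate the constant in the exponent within a factor two. For GOE noise and any $K$, the $1/N$ bound holds as soon as the second-order sum of Allez and Bouchaud exceeds one. By contrast, three matrices with weak GOE noise, and joint eigenvalues sampled from a bounded, compactly supported density, yield an overlap of order one.

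---

The effect of noise on the eigenvectors of one large matrix is by now well documented. In the bulk, a perturbed eigenvector spreads over a finite fraction of the unperturbed ones, with squared overlaps of order $1/N$ [1,2]. A sufficiently isolated eigenvalue keeps an overlap of order one [3]. This fragility led Allez and Bouchaud [4] to follow whole subspaces. Much less is known when several matrices share their eigenvectors. Two eigenvalues that collide in one matrix are then usually far apart in another, and one may hope to identify the eigenvectors one by one.

A first example is a quantum system with $K$ commuting conserved quantities, each known up to a random error. Their common eigenstates are labelled by $K$ quantum numbers, and one would like to reconstruct the state carrying a given label.

A second example is the null hypothesis tested on stock returns in [4]: the covariance matrix has fixed eigenvectors, and only its eigenvalues change between periods. Suppose that this hypothesis is exactly true. Can the fixed eigenvectors then be measured, and from how many periods? Related models are studied under the names of common principal components [5], joint diagonalization [6] and separation of nonstationary sources [7]. The error analyses in those works are perturbative or keep the dimension fixed, and the algorithmic guarantees of [8] concern nearly commuting inputs. The data of [4] have $T=N$, so that noise and signal have comparable norms. This is the regime we study.

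Fix $K$ and let
$$C_k=\sum_{j=1}^N\lambda_j^k\,|\phi_j\rangle\langle\phi_j|,\qquad k=1,\dots,K.$$
The joint eigenvalues $\lambda_j=(\lambda_j^1,\dots,\lambda_j^K)$ are deterministic and lie in a fixed compact set $\mathcal D\subset\mathbb R^K$. Their empirical measure converges to $\rho$, and $\lambda_1=\lambda$ does not depend on $N$. The basis $(\phi_j)$ is Haar distributed on $O(N)$. The observations $Y_k$, independent given the basis, follow one of two models.

- **GOE model.** $Y_k=C_k+\epsilon W_k$, where $W_k$ is a GOE matrix with entry variances $(1+\delta_{ij})/N$.
- **Covariance model.** $\mathcal D\subset(0,\infty)^K$, and $Y_k$ is the sample covariance matrix of $T$ independent $\mathcal N(0,C_k)$ returns, with $N/T\to\epsilon^2$. In finite-$N$ formulas, $\epsilon^2$ stands for $N/T$.

An *estimator* is a unit vector $v$ computed from the observations, the eigenvalues and independent randomness, at any computational cost. The best achievable overlap is
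$$\mathcal O_N=\sup_v\ \mathbb E\langle v|\phi_1\rangle^2 .$$
A blind guess gives $1/N$. Define
$$f(\lambda,\mu)=\frac{|\lambda-\mu|^2}{\epsilon^2}\quad\text{(GOE)},\qquad f(\lambda,\mu)=\frac1{\epsilon^2}\sum_k\frac{(\lambda^k-\mu^k)^2}{\lambda^k\mu^k}\quad\text{(covariance)},$$
and
$$\theta=\int\frac{\rho(d\mu)}{f(\lambda,\mu)}\in(0,\infty].$$
For $K=1$, the sum $N^{-1}\sum_{j\ge2}1/f(\lambda_1,\lambda_j)$ is twice the mean second-order distance $D$ of [4] for a single eigenvector. We show that $\theta$ controls the problem well beyond perturbation theory.

**Theorem 1.** *Consider the GOE model, with any $K\ge1$ and fixed $\epsilon>0$.*

1. *If $\theta>1$, then $\mathcal O_N=O(1/N)$.*
2. *If $\theta\le1$, then $\limsup\mathcal O_N\le1-\theta$.*
3. *If $N^{-1}\sum_{j\ge2}|\lambda_j-\lambda|^{-5/2}$ stays bounded, then $\liminf\mathcal O_N\ge1-K\theta$.*

For $K=1$ and an isolated eigenvalue with $\theta<1$, both bounds equal the known outlier overlap [3]. The threshold $\theta=1$ therefore cannot be lowered in general. For $K\ge3$, the hypothesis of part 3 holds almost surely when $\lambda_2,\lambda_3,\dots$ are sampled independently from a bounded density. For instance, at the centre of the uniform unit ball of $\mathbb R^3$ one has $\theta=3\epsilon^2$. The best overlap is then of order one for $\epsilon<1/3$, and of order $1/N$ for $\epsilon>1/\sqrt3$.

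For $K=2$ the integral defining $\theta$ diverges logarithmically inside the spectrum. This leads to our main result.

**Theorem 2.** *Consider either model with $K=2$. Assume that $\mathcal D$ is convex and that $\rho$ has a positive continuous density on $\mathcal D$.*

1. *For every $\epsilon>0$ there is $C$ such that, for large $N$, every estimator satisfies*
$$\max_i\mathbb E\langle v|\phi_i\rangle^2\le\frac CN,\qquad \mathbb P\Big(\max_i\langle v|\phi_i\rangle^2>\frac{C\ln N}N\Big)\le N^{-2}.$$
2. *Let $\lambda$ be interior to $\mathcal D$. Put $\varrho=\rho(\lambda)$ in the GOE model and $\varrho=\lambda^1\lambda^2\rho(\lambda)$ in the covariance model. For every $\gamma>0$, all small enough $\epsilon$, and then all large enough $N$,*
$$\exp\Big(\frac{1-\gamma}{2\pi\varrho\,\epsilon^2}\Big)\le N\mathcal O_N\le\exp\Big(\frac{1+\gamma}{\pi\varrho\,\epsilon^2}\Big).$$

Two periods thus improve on a blind guess only by a constant factor, although this factor is exponentially large in $T/N$. There is also a consequence for the distance of [4], $D=-P^{-1}\sum_l\ln s_l$, where the $s_l$ are the singular values of the overlap matrix. Take $P$ prescribed eigenvectors and any estimated subspace of dimension $Q\ge P$. Part 1 and Jensen's inequality give $\mathbb ED\ge\frac12\ln(N/CQ)$.

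The special role of $K=2$ recalls the Mermin–Wagner theorem [9] and its statistical version for synchronization on grids [10]. The scale $e^{c/\epsilon^2}$ resembles the correlation length predicted by Polyakov for two-dimensional non-abelian spin systems [11]. These are analogies only, and the proofs do not use them.

We first develop a criterion common to both models, and then treat each model in turn. Unless stated otherwise, constants may depend on all fixed parameters, but not on $N$, the estimator, or the index of the eigenvector.

***An identity satisfied by every estimator.*** The idea is to construct a bounded matrix $R$ such that $\langle v|\phi_1\rangle^2$ and $\langle v|R|v\rangle/N$ have nearly the same mean, whatever the estimator. The tool is integration by parts in the manner of Stein [12], applied to the conditional law of the basis.

Given the observations, and hence also given $v$, this law has a density $p$ with respect to Haar measure:
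$$p\propto\exp\Big(\frac N2\sum_{k,j}\nu_j^k\langle\phi_j|Y_k|\phi_j\rangle\Big).$$
Here $\nu_j^k=\lambda_j^k/\epsilon^2$ in the GOE model and $\nu_j^k=-1/(\epsilon^2\lambda_j^k)$ in the covariance model.

From now on matrices are written in the basis $(\phi_j)$. Fix $J\subset\{2,\dots,N\}$. Let $Y_k'$ be the $J\times J$ block of $Y_k$, and $y_k$ the part of its first column indexed by $J$. Put $a_j=\langle v|\phi_j\rangle$ and $a=(a_j)_{j\in J}$. For a deterministic real matrix $B$, define
$$\Delta_k=\operatorname{diag}(\nu_1^k-\nu_j^k)_{j\in J},\qquad u=\sum_k\Delta_ky_k,\qquad R=\Big(B-\sum_kY_k'\Delta_k\Big)^{-1}.$$
The matrix $R$ is in general not symmetric.

**Lemma 1.** *Let $\Lambda\ge1$ be fixed, and suppose that $\|R\|\le2\Lambda$ on an event $\Omega$ of probability at least $1-e^{-cN}$. For integers $1\le q\le\sqrt N$,*
$$\begin{aligned}\mathbb E\,1_\Omega\,a_1^{2q}\operatorname{Tr}R={}&(2q-1)\,\mathbb E\,1_\Omega\,a_1^{2q-2}\,a^TRa\\&+\mathbb E\,1_\Omega\,a_1^{2q-1}\Big[(N-\operatorname{Tr}R)\,u^TRa-\sum_ky_k^TR^T\Delta_kRa\Big]+O(e^{-c'N}).\end{aligned}\tag{1}$$
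*If moreover $\|1_\Omega(\operatorname{Tr}R-N)\|_{L^n}\le C\sqrt n$ for all $n\ge1$, then for large $N$*
$$\mathbb E(Na_1^2)^q\le(5\Lambda q)^q.\tag{2}$$

*Proof.* For $j\in J$, let $\partial_j$ generate the rotation with $\partial_j\phi_1=\phi_j$ and $\partial_j\phi_j=-\phi_1$. The observations and $v$ are held fixed. Then
$$\partial_ja_1=a_j,\qquad\partial_ja=-a_1e_j,\qquad\partial_jY_k'=-(e_jy_k^T+y_ke_j^T),\qquad\partial_j\ln p=Nu_j .$$
Hence $\partial_jR=-\sum_kR(e_jy_k^T+y_ke_j^T)\Delta_kR$, and
$$\frac1p\sum_{j\in J}\partial_j\big(p\,(Ra)_j\big)=-a_1\operatorname{Tr}R+(N-\operatorname{Tr}R)\,u^TRa-\sum_ky_k^TR^T\Delta_kRa.\tag{3}$$

Let $\chi$ be a Lipschitz function of the least singular value of $B-\sum_kY_k'\Delta_k$, equal to $1$ above $1/(2\Lambda)$ and to $0$ below $1/(4\Lambda)$. By invariance of Haar measure, $\sum_j\partial_j\big(p\,\chi\,a_1^{2q-1}(Ra)_j\big)$ integrates to zero. Expand it using (3) and average over the observations.

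On $\Omega$ we have $\chi=1$ and, almost surely, $\partial_j\chi=0$. Off $\Omega$, all terms are bounded by $CN(1+\sum_k\|y_k\|)$. In both models $\|y_k\|\le\|Y_k\|$ is bounded in $L^n$, uniformly for $n\le N$. The contribution of $\Omega^c$ is therefore exponentially small, which proves (1).

Under the additional hypothesis, the bracket in (1), restricted to $\Omega$, is $O(\sqrt q)$ in $L^{2q}$. Put $x=\|\sqrt Na_1\|_{L^{2q}}$. Multiplying (1) by $N^{q-1}$ and using Hölder's inequality gives
$$x^{2q}\le4\Lambda q\,x^{2q-2}+C\sqrt{q/N}\,x^{2q-1}+o(1).$$
Either $x\le1$ or $(1-o(1))x^2\le4\Lambda q$. Both cases give (2). ∎

The useful feature of (3) is that the large term $Nu^TRa$, which comes from the likelihood, cancels when $\operatorname{Tr}R=N$. We must arrange this while keeping $R$ bounded.

***A bounded resolvent with prescribed trace.*** Call a Gaussian matrix *flat* if its size is $O(N)$ and the covariance matrix of its entries has norm $O(1/N)$. Write it as $H=A_0+\sum_\alpha g_\alpha A_\alpha$, with independent standard Gaussians $g_\alpha$. Its free model is
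$$H_{\rm fr}=A_0\otimes1+\sum_\alpha A_\alpha\otimes(l_\alpha+l_\alpha^*).$$
The $l_\alpha$ are creation operators on the full Fock space, so that $l_\alpha^*l_\beta=\delta_{\alpha\beta}$. Let $\tau$ be the matrix-valued vacuum expectation. We use three published facts about flat Hermitian $H$.

- **(F1)** For fixed $\delta>0$ and large $N$, the spectrum of $H$ lies within $\delta$ of that of $H_{\rm fr}$ with probability at least $1-e^{-cN}$ [13, Section 2].
- **(F2)** For any matrix $\Xi$ with $\operatorname{Im}\Xi\ge\eta>0$, one has $\|\mathbb E(H-\Xi)^{-1}-\tau(H_{\rm fr}-\Xi)^{-1}\|\le C/(N\eta^5)$ [13, Section 2].
- **(F3)** If $A_0=0$ and $\operatorname{Im}\Xi>0$, then $\tau(H_{\rm fr}-\Xi)^{-1}$ is the unique solution of $-M^{-1}=\Xi+\mathbb E[HMH]$ with $\operatorname{Im}M>0$ [14].

Below, $\|\cdot\|_\infty$ denotes the largest row sum of a nonnegative matrix.

**Lemma 2.** *Let $X$ be a real, centred, flat Gaussian square matrix whose entries are independent within each row and within each column. Let $\mathbf m$ be real, diagonal and invertible, and put $\Psi_{ij}=\mathbf m_j^2\,\mathbb EX_{ij}^2$. Suppose that, for constants $b,S\ge1$,*
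$$\|\mathbf m\|\le b,\qquad\operatorname{Tr}\mathbf m^2\le bN,\qquad\Psi_{ij}\le\frac bN,\qquad\sum_{n\ge0}\|\Psi^n\|_\infty^{1/2}\le S.$$
*Set $\Lambda=2bS^2$ and $V=\mathbf m^{-1}+\mathbb E[X\mathbf mX]-X$. There is a bounded continuous matrix function $\tilde R$ of $V$, determined by $\Lambda$, with the following properties.*

*(a) With probability at least $1-e^{-cN}$, one has $\tilde R=V^{-1}$ and $\|V^{-1}\|\le2\Lambda$.*

*(b) In operator norm, $\mathbb E\tilde R=\mathbf m+o(1)$ and $\mathbb E\tilde R\tilde R^T=\operatorname{diag}\big(\mathbf m_i^2\sum_{n,j}(\Psi^n)_{ij}\big)+o(1)$.*

*(c) The trace of any diagonal block of $\tilde R$ differs from its mean by $O(\sqrt n)$ in $L^n$, for all $n\geq1$.*

*Proof.* Write $X=\sum g_\alpha A_\alpha$, and put $\ell_+=\sum A_\alpha\otimes l_\alpha$ and $\ell_-=\sum A_\alpha\otimes l_\alpha^*$. Since $\ell_-\mathbf m\ell_+=\mathbb E[X\mathbf mX]$, we have a Fock space factorization of the kind used in [15]:
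$$V_{\rm fr}=(1-\ell_-\mathbf m)\,\mathbf m^{-1}(1-\mathbf m\ell_+).$$
By the independence assumption, the maps $A\mapsto\mathbb E[XAX^T]$ and $A\mapsto\mathbb E[X^TAX]$ preserve diagonal matrices. Repeated use of $l_\alpha^*l_\beta=\delta_{\alpha\beta}$ then gives, for $n\ge1$,
$$\|(\ell_-\mathbf m)^n\|^2=\|\Psi^n\|_\infty,\qquad\|(\mathbf m\ell_+)^n\mathbf m\|^2=\max_j\sum_i\mathbf m_i^2(\Psi^n)_{ij}\le b^2\|\Psi^{n-1}\|_\infty .$$
Thus $V_{\rm fr}^{-1}=\sum_{n,n'\ge0}(\mathbf m\ell_+)^n\mathbf m(\ell_-\mathbf m)^{n'}$ converges, with norm at most $(b+bS)S\le\Lambda$. Annihilation operators kill the vacuum, and different levels of Fock space are orthogonal. Hence
$$\tau V_{\rm fr}^{-1}=\mathbf m,\qquad\tau\big(V_{\rm fr}^{-1}(V_{\rm fr}^{-1})^*\big)=\operatorname{diag}\Big(\mathbf m_i^2\sum_{n,j}(\Psi^n)_{ij}\Big).$$

Let $H=\begin{pmatrix}0&V\\V^T&0\end{pmatrix}$. Choose a bounded, odd, Lipschitz function $h$ with $h(x)=1/x$ for $|x|\ge1/(2\Lambda)$. Let $\tilde R$ be the lower left block of $h(H)$. Then (F1) gives (a).

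On the event in (a), and also in the free model,
$$H^{-1}=(H-i\eta)^{-1}+O(\eta),\qquad H^{-2}=\eta^{-1}\operatorname{Im}(H-i\eta)^{-1}+O(\eta^2).$$
So (F2) with $\eta=N^{-1/10}$ gives (b).

Finally, $H\mapsto h(H)$ is Lipschitz in Hilbert–Schmidt norm. The traces in (c) are therefore $O(1)$-Lipschitz functions of $(g_\alpha)$, and Gaussian concentration applies. ∎

We can now state the central estimate.

**Proposition 3.** *Let $0<\gamma<1$. There are $r>0$ and $C_\gamma$, independent of $\epsilon$, for which the following holds, with $r=\infty$ in the GOE model. Fix $0<s\le\min(\epsilon^2,\epsilon^{-2})$ and let $N$ be large. Suppose that an index $i$ satisfies*
$$\vartheta:=\frac1N\sum_{j\in J}\frac1{f(\lambda_i,\lambda_j)+s}\ge1+\gamma,\qquad J=\{j\ne i:\ |\lambda_j-\lambda_i|\le r\}.$$
*Then, for every estimator and all integers $1\le q\le\sqrt N$,*
$$\mathbb E\big(N\langle v|\phi_i\rangle^2\big)^q\le(C_\gamma q/s)^q.$$

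*Proof.* Relabel so that $i=1$, and write $f_j=f(\lambda_1,\lambda_j)$. For $\frac12\le t\le(1+\gamma)^{1/4}$ and $j\in J$, put
$$m_j=\frac t{\vartheta\,(f_j+s)}.$$
Then
$$m_j\le\frac1s,\qquad m_jf_j\le1,\qquad\frac1N\sum_jm_j=t,\qquad\beta:=\frac1N\sum_jm_j^2f_j\le\frac{t^2}\vartheta\le(1+\gamma)^{-1/2}.\tag{4}$$
In the next two sections we deduce the following from (4), in each model.

> **(R)** For a suitable $B$, the matrix $R$ is the $J\times J$ block of $V^{-1}$ in Lemma 2. The matrix $\mathbf m$ is continuous in $t$, and its entries on $J$ are the $m_j$. One may take $b=C/s$ and $S=C$, with $C$ independent of $\epsilon$, $s$ and $t$.

By Lemma 2(b), the expected trace of the $J\times J$ block of $\tilde R$ is $N(t+o(1))$. It is continuous in $t$, so it equals $N$ for some $t$. For this $t$, parts (a) and (c) supply the hypotheses of (2), with $\Lambda=2C^3/s$. ∎

*Proof of the upper bounds in Theorem 2.* By convexity and positivity, every small ball centred in $\mathcal D$ has $\rho$-mass at least a constant times its squared radius. Therefore
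$$\inf_{\lambda'\in\mathcal D}\int_{|\mu-\lambda'|\le r}\frac{\rho(d\mu)}{f(\lambda',\mu)+s}\longrightarrow\infty\qquad(s\to0).$$
For fixed $s$ the empirical sums converge to these integrals uniformly in $\lambda'$, because $\mathcal D$ is compact and $\rho$ has a density. Proposition 3 thus applies to all indices with the same $s$. Taking $q=1$ gives the first bound of part 1. Taking $q=\lceil3\ln N\rceil$, Markov's inequality and a union bound give the second.

At an interior point $\lambda$, the integral equals $(1+o(1))\,\pi\varrho\epsilon^2\ln\frac1{\epsilon^2s}$ as $\epsilon^2s\to0$. Choose
$$\epsilon^2s=\exp\Big(-\frac{1+2\gamma}{\pi\varrho\epsilon^2}\Big).$$
For small $\epsilon$ and large $N$ we then have $\vartheta\ge1+\gamma$, so $N\mathcal O_N\le C_\gamma/s$. Since $\gamma$ is arbitrary, this is the upper bound in part 2. ∎

***Common eigenvectors under GOE noise.*** We begin with (R). Let $W_k'$ and $C_k'$ denote $J\times J$ blocks, and take
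$$X=\epsilon\sum_kW_k'\Delta_k,\qquad\mathbf m=\operatorname{diag}(m_j),\qquad B=\mathbf m^{-1}+\mathbb E[X\mathbf mX]+\sum_kC_k'\Delta_k.$$
Then $R=V^{-1}$ and
$$\Psi_{jl}=\frac{1+\delta_{jl}}N\,f_lm_l^2,\qquad\|\Psi\|_\infty\le\beta+\frac1{Ns}.$$
Together with (4), this proves (R).

If $\theta>1$, then $\int\rho(d\mu)/(f(\lambda,\mu)+s)>1$ for small $s$. Proposition 3 with $q=1$ proves part 1 of Theorem 1.

*Proof of Theorem 1, part 2.* Use the same construction with $J=\{2,\dots,N\}$ and $m_j=1/(f_j+s)$. Then $\beta\le\alpha:=N^{-1}\sum_jm_j$, and $\alpha$ converges to $\int\rho(d\mu)/(f(\lambda,\mu)+s)\in(0,1)$. So Lemma 2 applies.

The vector $u$ is independent of $X$, with independent $\mathcal N(0,f_j/N)$ entries. Lemma 2(b) gives
$$\mathbb E\|\tilde R^Tu\|^2\le\frac\beta{1-\beta}+o(1)\le\frac\alpha{1-\alpha}+o(1).$$
Put $\omega=\mathbb Ea_1^2$, and note that $\mathbb E\,a_1^2\|a\|^2=\omega-\mathbb Ea_1^4\le\omega(1-\omega)$. Divide (1), with $q=1$, by $N$. Since $\operatorname{Tr}\tilde R/N=\alpha+o(1)$ in $L^2$, the Cauchy–Schwarz inequality yields
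$$\alpha\omega\le\sqrt{\alpha(1-\alpha)\,\omega(1-\omega)}+o(1).$$
Hence $\omega\le1-\alpha+o(1)$, uniformly in the estimator. Let $N\to\infty$ and then $s\to0$. ∎

We turn to the construction of estimators. Let $F$ be a real positive definite matrix computed from the observations and the eigenvalues. Choose $v$ among its eigenvectors, with probability proportional to the eigenvalue. By Cauchy–Schwarz,
$$\mathcal O_N\ge\mathbb E\frac{F_{11}}{\operatorname{Tr}F}\ge\frac{(\mathbb E\sqrt{F_{11}})^2}{\mathbb E\operatorname{Tr}F}.\tag{5}$$

We build $F$ from the Dirac operator of the matrices $Y_k$, a known probe of joint spectra [16]. The choice is suggested by Fradkin's analysis of weakly disordered Dirac points [17]. The estimates follow the integration by parts and Poincaré method of [18].

Let $\Gamma_1,\dots,\Gamma_K$ be anticommuting real symmetric $d\times d$ matrices with $\Gamma_k^2=1$. Write $\Gamma(x)=\sum_kx^k\Gamma_k$, and let $\operatorname{tr}$ be the normalized trace over this $d$-dimensional factor. One has $\Gamma(x)^2=|x|^2$ and $\sum_k\Gamma_k\Gamma(x)\Gamma_k=(2-K)\Gamma(x)$. For $\sigma>0$ define
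$$M_j=(\Gamma(\lambda_j-\lambda)-i\sigma)^{-1},\qquad w_j=\|M_j\|=(|\lambda_j-\lambda|^2+\sigma^2)^{-1/2},$$
$$\mathcal S(A)=\frac{\epsilon^2}N\sum_k\Gamma_kA\Gamma_k,\qquad z=1-\frac{K\epsilon^2}N\sum_{j=1}^Nw_j^2.$$
Since $M_j=w_j^2(\Gamma(\lambda_j-\lambda)+i\sigma)$, there is $x\in\mathbb R^K$ such that
$$\Xi:=\Gamma(\lambda)+i\sigma-\sum_j\mathcal S(M_j)=\Gamma(x)+i\eta,\qquad\eta=z\sigma.$$
When $z>0$, put $L=\sum_k\Gamma_k\otimes(Y_k-x^k)$ and $G=(L-i\eta)^{-1}$, with $d\times d$ blocks $G_{jl}$. We need the quantities
$$\kappa_j=\mathbb E\operatorname{tr}(|G|^2)_{jj}=\eta^{-1}\operatorname{tr}\operatorname{Im}\mathbb EG_{jj},\qquad n=\eta^4\sum_j\mathbb E\operatorname{tr}(|G|^4)_{jj},$$
$$\zeta=\frac1{\sigma\sqrt N},\qquad\Phi=\sum_j(\sigma w_j)^3.$$

**Lemma 4.** *Suppose that $\sigma\ge N^{-9/20}$ and $z\ge z_0$, for a fixed $z_0\in(0,1)$. Then $\mathbb EG_{jj}=M_j+O(\sigma\zeta^2w_j^2)$. If in addition $\Phi\to1$, then $n\to1$ and $\eta^4\,\mathbb E\operatorname{tr}(|G|^4)_{11}=z+o(1)$.*

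*Proof.* Let $\Sigma=\sum_l\mathcal S(G_{ll})$. Gaussian integration by parts gives
$$(\Gamma(\lambda_j)-\Xi-\mathbb E\Sigma)\,\mathbb EG_{jj}=1+\mathcal E_j,\tag{6}$$
where
$$\mathcal E_j=\mathbb E[(\Sigma-\mathbb E\Sigma)G_{jj}]+\frac{\epsilon^2}N\sum_{k,l}\mathbb E[\Gamma_kG_{lj}\Gamma_kG_{lj}].$$
The Poincaré inequality gives $\mathbb E\|\Sigma-\mathbb E\Sigma\|^2\le CN^{-3}\,\mathbb E\operatorname{Tr}|G|^4\le C\sigma^2\zeta^6n$. Therefore
$$\|\mathcal E_j\|\le C\sigma\zeta^2\big(\zeta\sqrt{n\kappa_j}+\sigma\kappa_j\big).\tag{7}$$

Put $\delta=\|\mathbb E\Sigma-\sum_j\mathcal S(M_j)\|$, and assume for the moment that $\delta\le z_0\sigma/2$. The first factor in (6) then has an inverse $\tilde M_j$, with
$$\|\tilde M_j-M_j\|\le\frac{w_j^2\,\delta}{1-z_0/2}.$$
Taking the trace of $\operatorname{Im}\mathbb E\Sigma$ gives
$$1+\frac{K\epsilon^2}N\sum_j\kappa_j=\frac1z+O(\delta/\sigma).\tag{8}$$
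So $n\le\eta^2\sum_j\kappa_j\le C\zeta^{-2}$. As $\kappa_j\le\eta^{-2}$, (7) implies $\|\mathcal E_j\|\le C\sigma\zeta^2\sqrt{\kappa_j}$. The imaginary part of $\mathbb EG_{jj}=\tilde M_j(1+\mathcal E_j)$ now gives $\kappa_j\le Cw_j^2+C\zeta^2w_j\sqrt{\kappa_j}$, whence $\kappa_j\le Cw_j^2$.

Apply $\mathcal S$ to $\mathbb EG_{jj}-M_j$ and sum over $j$:
$$\delta\le\frac{1-z_0}{1-z_0/2}\,\delta+\frac CN\sum_jw_j\|\mathcal E_j\|.$$
By (7), this yields
$$\delta\le C\sigma\xi,\qquad\xi:=\zeta^3\sqrt n+\zeta^4\Phi\le C\zeta^2.\tag{9}$$
Thus $\delta\le z_0\sigma/2$ implies $\delta=o(\sigma)$. The assumption holds for large $\sigma$, where $\delta\le C/\sigma$. Since $\delta$ is continuous in $\sigma$ and $z$ increases with $\sigma$, it holds down to the given $\sigma$. The first assertion follows.

Next replace $\Xi$ by $\Xi+h$, with $h\in\mathbb C$ and $|h|\le\eta/2$. The new resolvent has modulus at most $2|G|$. So (6) remains true, and (7) holds with a larger constant. Differentiate (6) at $h=0$, bounding the derivative of $\mathcal E_j$ by Cauchy's estimate. Put $A=1+\sum_l\mathcal S(\mathbb E(G^2)_{ll})$, which is bounded by (8). We obtain
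$$\mathbb E(G^2)_{jj}=M_jAM_j+O\big(w_j^2(\xi+\zeta^2\sigma w_j)\big).\tag{10}$$
Now $M_1^2=w_1^2-2\sigma^{-2}$, and $M_j^2=w_j^2+O(\sigma w_j^3)$ for $j\ge2$. Applying $\operatorname{tr}\mathcal S$ to (10) and summing gives
$$(z+2K\epsilon^2\zeta^2)\operatorname{tr}A=1+O\big(\xi+\zeta^2(\Phi-1)\big).$$
Subtract $\operatorname{Re}\operatorname{tr}A$ from (8), and use $|G|^2-\operatorname{Re}G^2=2\eta^2|G|^4$:
$$\frac{2K\epsilon^2\zeta^2}{z^2}\,n=\frac1z-\frac1{z+2K\epsilon^2\zeta^2}+O\big(\xi+\zeta^2(\Phi-1)\big).$$
If $\Phi\to1$, this reads $n=1+o(1)+O(\zeta\sqrt n)$, so $n\to1$. Finally, (10) and the first assertion give
$$\eta^4\,\mathbb E\operatorname{tr}(|G|^4)_{11}=\frac{\eta^2}2\Big(\frac1{\eta\sigma}+\frac{\operatorname{Re}\operatorname{tr}A}{\sigma^2}\Big)+o(1)=z+o(1).\qquad∎$$

*Proof of Theorem 1, part 3.* We may assume $K\theta<1$. Take $\sigma=N^{-9/20}$. The hypothesis gives $z\to1-K\theta$ by uniform integrability, and $0\le\Phi-1\le CN\sigma^{5/2}\to0$.

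Let $F=\eta^4\operatorname{tr}|G|^4$. By Lemma 4, $\mathbb E\operatorname{Tr}F\to1$ and $\mathbb EF_{11}\to1-K\theta$. The Poincaré inequality gives $\operatorname{Var}F_{11}=O(\zeta^2)$, and (5) concludes. ∎

*Proof of the lower bound in Theorem 2, GOE model.* Take $0<\gamma<1$ and fix $\sigma$ by
$$\ln\sigma^{-2}=\frac{1-\gamma/2}{2\pi\varrho\epsilon^2}.\tag{11}$$
As $\sigma\to0$, one has $\int\rho(d\mu)/(|\mu-\lambda|^2+\sigma^2)\sim\pi\varrho\ln\sigma^{-2}$. So $z$ has a positive limit when $\epsilon$ is small.

Let $F=\operatorname{tr}\operatorname{Im}G$. Lemma 4 and the Poincaré inequality show that $F_{11}\to1/\sigma$ in probability, and that $\limsup N^{-1}\mathbb E\operatorname{Tr}F\le\sigma/(2\epsilon^2)$. By (5), $\liminf N\mathcal O_N\ge2\epsilon^2/\sigma^2$. This exceeds the claimed bound for small $\epsilon$. ∎

***Common eigenvectors of covariance matrices.*** Write $Y_k=Z_kZ_k^T$, where $Z_k$ is the $N\times T$ matrix of returns of period $k$, divided by $\sqrt T$. In the basis $(\phi_j)$ its entries are independent centred Gaussians, with variance $\lambda_j^k/T$ in row $j$. Both remaining arguments use a matrix that is linear in the $Z_k$.

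To prove (R), let $Z_k'$ consist of the rows in $J$, and write $\Delta_j^k=\nu_1^k-\nu_j^k$. Take
$$X=\begin{pmatrix}0&Z_1'&\cdots&Z_K'\\Z_1'^T\Delta_1&&&\\\vdots&&0&\\Z_K'^T\Delta_K&&&\end{pmatrix},\qquad\mathbf m=\operatorname{diag}\big((m_j)_{j\in J},\,p_1I_T,\dots,p_KI_T\big),$$
where $p_k$ is defined by
$$1-\frac1{p_k}=\frac1T\sum_{j\in J}\lambda_j^k\Delta_j^km_j=\frac1N\sum_{j\in J}m_j\Big(1-\frac{\lambda_j^k}{\lambda_1^k}\Big).$$
In this verification, $C$ depends only on $K$ and $\mathcal D$. By (4), $|p_k-1|\le Cr$ for small $r$. The choice of $p_k$ ensures that
$$\mathbf m^{-1}+\mathbb E[X\mathbf mX]=\operatorname{diag}(B,I_{KT})$$
for a diagonal matrix $B$. By the Schur complement formula, the $J\times J$ block of $V^{-1}$ is $R$.

For $j,l\in J$ and an index $c$ in the $k$th block of size $T$, the nonzero entries of $\Psi$ are
$$\Psi_{jc}=\frac{\lambda_j^kp_k^2}T,\qquad\Psi_{cl}=\frac{\lambda_l^k(\Delta_l^k)^2m_l^2}T.$$
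Since $f_l=\epsilon^2\sum_k\lambda_1^k\lambda_l^k(\Delta_l^k)^2$, we find
$$\Psi_{cl}\le\frac{Cf_lm_l^2}N,\qquad\|\Psi\|_\infty\le C,\qquad(\Psi^2)_{jl}\le(1+Cr)\frac{f_lm_l^2}N.$$
Choose $r$ so small that $(1+Cr)(1+\gamma)^{-1/2}<1$. By (4), the $J\times J$ block of $\Psi^2$ is then a strict contraction for $\|\cdot\|_\infty$. As $\Psi$ exchanges $J$ and its complement, $\|\Psi^n\|_\infty$ decays geometrically, with constants independent of $\epsilon$, $s$ and $t$.

Finally, the restriction on $s$ gives $T\le N/s$ and $1/T\le1/(Ns)$. Together with (4), this allows $b=C/s$. This proves (R) and completes the proof of Proposition 3.

*Proof of the lower bound in Theorem 2, covariance model.* Rescale the returns of each period so that $\lambda=(1,1)$. The density at $\lambda$ becomes $\varrho$. Fix $\sigma$ by (11), and put
$$H=I_d\otimes\begin{pmatrix}0&Z_1&Z_2\\Z_1^T&0&0\\Z_2^T&0&0\end{pmatrix},\qquad\sigma_j=\sigma^2+\sigma(\lambda_j^1+\lambda_j^2).$$
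Let $M$ be block diagonal. Its block at an index $j\le N$ is $M_j=(\Gamma(\lambda_j-\lambda)-i\sigma_j)^{-1}$, and its block at each sample index of period $k$ is $i\sigma-\Gamma_k$. Then $\operatorname{Im}M>0$.

Define $\Xi=-M^{-1}-\mathbb E[HMH]$. This matrix is block diagonal, and its first $N$ blocks all equal $\Gamma(\lambda)+i\sigma^2$. Its blocks for period $k$ equal $(\Gamma_k-i\sigma)^{-1}-T^{-1}\sum_j\lambda_j^kM_j$, with imaginary part
$$\frac\sigma{1+\sigma^2}-\frac1T\sum_j\frac{\lambda_j^k\,\sigma_j}{|\lambda_j-\lambda|^2+\sigma_j^2}.\tag{12}$$
As $N\to\infty$ and then $\epsilon\to0$, the subtracted term is asymptotic to $2\pi\varrho\epsilon^2\sigma\ln\sigma^{-2}=(1-\gamma/2)\sigma$. For small fixed $\epsilon$, $\operatorname{Im}\Xi$ is therefore bounded below by a positive constant. By (F2) and (F3),
$$\mathbb E(H-\Xi)^{-1}=M+O(1/N).$$

Let $F$ be the entrywise real part of the upper left $N\times N$ block of $\operatorname{tr}\operatorname{Im}(H-\Xi)^{-1}$. It is positive definite. It can be computed without knowing the basis, because the first $N$ blocks of $\Xi$ coincide.

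The Poincaré inequality gives $F_{11}\to1/\sigma_1$ in probability. The positivity of (12) gives $\mathbb E\operatorname{Tr}F\le C\sigma T$ for large $N$, with $C$ independent of $\epsilon$. By (5), $\liminf N\mathcal O_N\ge c\,\epsilon^2/\sigma^2$, which exceeds the claimed bound for small $\epsilon$. ∎

To summarize, under the assumptions of Theorem 2, two periods of length proportional to $N$ do not reveal any individual eigenvector, even if the eigenvectors are exactly constant and all eigenvalues are given. Several questions remain open. We have not determined the constant in the exponent of Theorem 2, nor what happens for $1/K\le\theta\le1$ in Theorem 1. Our estimators use the eigenvalues, and recovery from three matrices is proved only for GOE noise. The identity (3) also relies on the Gaussian likelihood, so heavy-tailed returns would require a new argument.
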